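# The sample threshold for spectral partitioning of time-varying networks with unobserved edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a planted partition from filtered white noise when each signal is generated on a new, unobserved random graph. Schaub, Segarra and Wai proved that spectral clustering of the sample covariance is consistent in this model. The best subsequent guarantee requires a number of signals quadratic in the number of nodes $n$. We show that order $n\log n$ signals suffice at constant eigengap, and we find the exact leading constant. For Gaussian inputs and smooth nonvanishing filters, we prove that no estimator achieves a smaller constant. The threshold holds for degrees that diverge arbitrarily slowly, for assortative and disassortative groups, and for vanishing contrast between the link probabilities.

**Index Terms:** graph signal processing, blind community detection, stochastic blockmodel, exact recovery, sample complexity

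## 1. Introduction

Many networked systems can be measured only at their nodes. The usual methods of community detection [1] then do not apply, since they start from the edges. Blind community detection estimates the groups directly from the nodal signals. For a single hidden graph, guarantees are known for low-rank excitations [2], diffusion snapshots [3] and vector autoregressions [4].

Schaub, Segarra and Wai [5] introduced a time-varying version, in which a new graph is drawn from a stochastic blockmodel (SBM) for each signal. Let $c_1$ and $c_2$ be the signal covariances of two nodes in the same group and in different groups. For two equal groups and $c_1>|c_2|$, they showed that a spectral algorithm recovers the partition once the number $m$ of signals is large enough [5, Prop. 3]. They left the sample complexity open. Roddenberry, Schaub, Wai and Segarra [6, Thm. 2] treated $k$ equal groups with $c_1>c_2\ge0$, and proved that $m=\widetilde\Omega((c_1-c_2)^{-2})$ suffices. For bounded filters $c_1-c_2=O(1/n)$, so this requires at least order $n^2$ signals. We know of no better bound for this model, and of no lower bound.

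Rates that are optimal up to constants are known for Ising blockmodels [7] and for variable clustering [8]. Their lower bounds do not transfer. Even with Gaussian input, the signal here is a mixture over exponentially many graphs, and it could carry information that its covariance does not. This leads to our question:

*Exactly how many signals are needed, and can any method do with fewer than the spectral algorithm?*

**Contributions and outline.** Let $d$ be the degree scale, $\lambda$ the relative contrast of the SBM, and $f$ the squared frequency response of the filter, all defined in Section 2. For smooth nonvanishing filters and $d\to\infty$, Theorem 1 locates the threshold at
$$
m^*=\frac4k\,\frac{f(1)\,f(1-\lambda)}{\big(f(1-\lambda)-f(1)\big)^2}\;n\log n. \tag{1}
$$
With $(1+\epsilon)m^*$ signals, the spectral algorithm recovers every label, for any input with independent sub-Gaussian entries. With $(1-\epsilon)m^*$ signals and Gaussian input, every estimator fails. We also find the threshold of the spectral algorithm for general bounded filters at all degrees (Proposition 2). For sub-Gaussian inputs this improves the bound of [6] by a factor $n$, up to logarithms.

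Our upper bound linearizes a spectral projector and shows that the remainder concentrates, as Koltchinskii and Lounici [9] did for Gaussian data. Entrywise linearization as a route to sharp thresholds is due to [10]. Our lower bound exchanges two nodes, as in [11, 12]. The main new step is an expansion of the likelihood ratio of this exchange after the graph has been averaged out.

Section 2 sets up the model, Section 3 contains the results and proofs, Section 4 evaluates (1) for standard filters, and Section 5 discusses what remains open.

## 2. Problem Formulation

**Graphs, graph signals, and graph filters.** Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$. For a node pair $e=ij$, put $z_e=\mathbf e_i-\mathbf e_j$. A graph with adjacency matrix $A$ has Laplacian $L=\sum_eA_ez_ez_e^\top$. We write a filter as $h(M)$, where $M=L/d$, and set $f=h^2$. For each $n$, any function $h$ agrees with a polynomial on the finitely many possible eigenvalues, so these are the filters of [5].

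**Stochastic blockmodel.** The nodes form a fixed number $k\ge2$ of groups $\mathcal C_1,\dots,\mathcal C_k$ of size $n/k$. Edges are independent, with probability $a$ within groups and $b\ne a$ between groups. Both may depend on $n$. Set
$$
d=\frac nk\big(a+(k-1)b\big),\qquad \lambda=\frac{a-b}{a+(k-1)b}.
$$
Then $d\le n$, $|\lambda|\le1$, $a-b=k\lambda d/n$, and every expected degree equals $d-a$.

Let $U\in\mathbb R^{n\times k}$ have the normalized group indicators as columns, and put $P=UU^\top$ and $P^\perp=I-P$. We also write $\sigma=\mathbf 1_{\mathcal C_1}-\mathbf 1_{\mathcal C_2}$ and $u=\sigma/\sqrt{2n/k}$.

**Observation model.** We observe independent copies $y^{(1)},\dots,y^{(m)}$ of
$$
y=h(M)\,w, \tag{2}
$$
where $w$ is independent of the graph, $\mathbb Ew=0$ and $\mathbb Eww^\top=I$. Both the graph and the input are redrawn for each copy.

> **Problem 1.** Find the smallest $m$ for which the partition can be recovered exactly from $y^{(1)},\dots,y^{(m)}$ with probability tending to one as $n\to\infty$.

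The law of $y$ is invariant under permutations within groups and under exchanges of whole groups. Hence, as observed in [5, 6], the covariance $C_y=\mathbb Ef(M)$ has entries $c_3$ on the diagonal, $c_1$ within groups and $c_2$ between groups. Its eigenvalue on the range of $P^\perp$ is $\mu=c_3-c_1$, and on $\mathbf 1$ it is $\mu_1=f(0)$. On the rest of the range of $P$ it is $\mu+\Delta$, where
$$
\Delta=\tfrac nk(c_1-c_2).
$$

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Constants, denoted by $K$ or hidden in $\lesssim$ and $O(\cdot)$, may change from line to line. They depend only on $k$, on the constant $B$ below, and on $h$ when $h$ is fixed. In Propositions 1 and 2 they may also depend on $\epsilon$. "W.h.p." means with probability tending to one, and $n$ is always taken large.

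## 3. Algorithm and Theoretical Analysis

> **Algorithm 1.**
> 1. Form $\widehat C=m^{-1}\sum_\ell y^{(\ell)}y^{(\ell)\top}$.
> 2. Let $\widehat V\in\mathbb R^{n\times k}$ contain orthonormal eigenvectors for the $k$ eigenvalues of $\widehat C$ farthest from its median eigenvalue.
> 3. Return the $k$-means partition of the rows of $\widehat V$.

In step 3 we allow any constant-factor approximation that assigns each row to its nearest centre. If $\Delta>0$ and $\mu_1>\mu$, as in [5, 6], then in our regime step 2 w.h.p. selects the top $k$ eigenvalues. Algorithm 1 is then the algorithm of [5].

The analysis has four steps. We expand the eigenvectors entrywise (Proposition 1) and deduce the threshold of Algorithm 1 (Proposition 2). We then measure the effect of exchanging two nodes, first on the filter (Proposition 3) and then on the likelihood (Proposition 4). Theorem 1 combines these results.

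The first two steps use the following condition, in which $B\ge1$ is fixed and $h$ may depend on $n$.

**Condition (A).** Almost surely $\|h(M)\|\le B$. For all unit vectors $x$ and all $p\ge1$, $\|x^\top w\|_p\le B\sqrt p$. Moreover, $|\Delta|\ge n^{-B}$ and $|\mu_1-\mu|\ge|\Delta|/B$.

Conditioning on the graph gives $\|x^\top y\|_p\le B^2\sqrt p$, so $y$ is sub-Gaussian. Also $|\Delta|\le B^2$.

We use the Burkholder–Rosenthal inequality in the following form [14, Thm. 4.1]. For martingale differences $\xi_\ell$ and $p\ge2$, with an absolute constant,
$$
\Big\|\sum_\ell\xi_\ell\Big\|_p\lesssim\sqrt p\,\Big\|\Big(\sum_\ell\mathbb E_{\ell-1}|\xi_\ell|^2\Big)^{1/2}\Big\|_p+p\,\big\|\max_\ell|\xi_\ell|\big\|_p. \tag{3}
$$

**Proposition 1.** *Assume (A), fix $\epsilon>0$, and let $m\ge\epsilon n\log n/\Delta^2$. Put $\eta=\sqrt{n/m}/|\Delta|$ and $\widehat P=\widehat V\widehat V^\top$. Let $u'$ be a deterministic unit eigenvector of $C_y$ in the range of $P$, with eigenvalue $\mu'$. Then w.h.p. $\|\widehat P-P\|\lesssim\eta$ and*
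$$
\max_i\Big|\Big(\widehat Pu'-u'-\frac{P^\perp\widehat Cu'}{\mu'-\mu}\Big)_i\Big|\lesssim\frac1{\sqrt{n\log n}}. \tag{4}
$$

**Proof.** Note that $m\ge n$ and $\eta^2\lesssim1/\log n$. Put $E=\widehat C-C_y$. By the sub-Gaussian covariance bound [13, Remark 5.40], applied to $m$ samples and to one sample, each of the inequalities
$$
\|E\|\lesssim\sqrt{n/m}=\eta|\Delta|,\qquad |y|^2\lesssim n \tag{5}
$$
holds with probability at least $1-2\mathrm e^{-n}$.

Let $\Gamma$ be the circle of radius $|\Delta|/(2B)$ about $\mu$. By (5) and Weyl's inequality, step 2 w.h.p. selects exactly the eigenvalues outside $\Gamma$. Write $R_E=(C_y+E-\zeta)^{-1}$. If $\|E\|\le|\Delta|/(4B)$, define
$$
\Psi(E)=\frac1{2\pi\mathrm i}\oint_\Gamma(R_E-R_0+R_0ER_0)\,d\zeta,
$$
and otherwise put $\Psi(E)=0$. The integrand equals $R_0ER_EER_0$, and the resolvents have norm $O(1/|\Delta|)$. Thus $\|\Psi(E)\|\lesssim\min(1,\|E\|^2/\Delta^2)$. Cauchy's formula gives, w.h.p., $\|\widehat P-P\|\lesssim\eta$ and
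$$
\widehat Pu'=u'+\frac{P^\perp Eu'}{\mu'-\mu}+\Psi(E)u'.
$$
Since $P^\perp Eu'=P^\perp\widehat Cu'$, it remains to bound $F=\mathbf e_i^\top\Psi(E)u'$. If $m>n^{2B+2}$, then $\eta^2\le1/n$ and the operator norm bound suffices. Assume therefore that $m\le n^{2B+2}$.

By symmetry, the vector $\mathbb E\Psi(E)u'$ is constant on groups. Its norm is $O(\eta^2)$, so $|\mathbb EF|\lesssim\eta^2/\sqrt n$.

For the fluctuations, write $y=y^{(\ell)}$, $E_\ell=E-yy^\top/m$ and $F_\ell=\mathbf e_i^\top\Psi(E_\ell)u'$. The matrix $E_\ell$ is independent of $y$. By (5), the event
$$
\mathcal G_\ell=\{\|E_\ell\|\le K\eta|\Delta|,\ \ |y|^2/m\le K\eta|\Delta|\}
$$
has probability at least $1-4\mathrm e^{-n}$. On this event, the Sherman–Morrison formula gives
$$
F-F_\ell=\frac1{2\pi\mathrm i\,m}\oint_\Gamma\Big[(\mathbf e_i^\top R_0y)(y^\top R_0u')-\frac{(\mathbf e_i^\top R_{E_\ell}y)(y^\top R_{E_\ell}u')}{1+y^\top R_{E_\ell}y/m}\Big]d\zeta.
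$$
The denominator is $1+O(\eta)$, and $\|R_{E_\ell}-R_0\|\lesssim\eta/|\Delta|$. The bracket is therefore bounded by three terms of the form $|x_1^\top y|\,|x_2^\top y|$, where $x_1,x_2$ are independent of $y$ and $|x_1||x_2|\lesssim\eta/\Delta^2$.

Put $\gamma=\eta/(m|\Delta|)=\eta^2/\sqrt{nm}$. We obtain $|F-F_\ell|\le Z_\ell+K1_{\mathcal G_\ell^c}$, where the $L^p$ norm of $Z_\ell$, conditional on the other samples, is $O(p\gamma)$ for every $p\ge2$.

The Doob differences of $F$ are $\xi_\ell=(\mathbb E_\ell-\mathbb E_{\ell-1})(F-F_\ell)$. They satisfy
$$
\mathbb E_{\ell-1}\xi_\ell^2\lesssim\gamma^2+\mathbb E_{\ell-1}1_{\mathcal G_\ell^c},\qquad\|\xi_\ell\|_p\lesssim p\gamma+\mathrm e^{-n/p}.
$$
Take $p=2\log n$, so that $m^{1/p}\lesssim1$ and $\mathrm e^{-n/p}\le\gamma$. By (3),
$$
\|F-\mathbb EF\|_p\lesssim(\sqrt{pm}+p^2)\gamma\lesssim(n\log n)^{-1/2}.
$$
By Markov's inequality, $|F-\mathbb EF|$ exceeds $\mathrm e$ times this norm with probability at most $n^{-2}$. A union bound over $i$ proves (4). ∎

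The linear term in (4) is an average of independent variables. For $i\in\mathcal C_1\cup\mathcal C_2$, define
$$
X_i=(P^\perp y)_i\,(u^\top y),\qquad v=\mathbb EX_i^2,\qquad S_i=\sum_{\ell=1}^mX_i^{(\ell)}.
$$
The $X_i$ are centred and have bounded sub-exponential norms. By symmetry, $v$ does not depend on $i$.

**Proposition 2.** *Assume (A), fix $\epsilon>0$, and let $m\ge\epsilon n\log n/\Delta^2$. For $\alpha\in\{1,2\}$ and either sign,*
$$
\max_{i\in\mathcal C_\alpha}(\pm S_i)=\big(\sqrt v+o_{\mathbb P}(1)\big)\sqrt{2m\log n}. \tag{6}
$$
*Algorithm 1 recovers the partition w.h.p. if $m\Delta^2\ge(4v/k+\epsilon)\,n\log n$. It fails w.h.p. if $m\Delta^2\le(4v/k-\epsilon)\,n\log n$.*

**Proof.** We use the central limit theorem [15, Prop. 2.1]. Consider $m$ i.i.d. centred vectors of dimension at most $n$, whose coordinates have variances bounded below and sub-exponential norms bounded above. Uniformly over rectangles, the law of their sum is within $O((\log^7(nm)/m)^{1/6})$ of the Gaussian law with the same covariance.

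The variables $(X_i)_{i\in\mathcal C_\alpha}$ are exchangeable and sum to zero. Their Gaussian counterpart is thus $\sqrt{v/(1-k/n)}\,(N_i-\bar N)$, where the $N_i$ are independent standard normals with average $\bar N$. Since $\max_i\pm(N_i-\bar N)=(1+o_{\mathbb P}(1))\sqrt{2\log n}$, this proves (6) when $v$ is bounded below. In general, add an independent term $\gamma(N_i-\bar N)$ to $X_i$, apply the result, and let $\gamma\downarrow0$.

Next put $\chi_i=\sqrt{n/k}\,U^\top\widehat P\mathbf e_i\in\mathbb R^k$. For each $u'$ in an orthonormal eigenbasis of the range of $P$, Bernstein's inequality gives $\max_i|(P^\perp\widehat Cu')_i|\lesssim\sqrt{\log n/m}$ w.h.p. Hence (4) implies $\max_i|\chi_i|\lesssim1$. Applying (4) with $u'=u$, and then (6), gives
$$
\min_{i\in\mathcal C_1}(\chi_{i1}-\chi_{i2})
=1+\min_{i\in\mathcal C_1}\sqrt{\frac{2n}k}\frac{S_i}{m\Delta}+o_{\mathbb P}(1)
=1-\sqrt{\frac{4vn\log n}{km\Delta^2}}+o_{\mathbb P}(1). \tag{7}
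$$
The same holds for every ordered pair of groups.

Since $\|\widehat P-P\|\lesssim\eta$, there is an orthogonal matrix $Q$ with $|\widehat VQ-U|\lesssim\eta$. Step 3 is unchanged if we cluster the rows $\bar\chi_i$ of $\sqrt{n/k}\,\widehat VQ$. These satisfy $\max_i|\bar\chi_i-\chi_i|\lesssim\eta$.

Using the standard basis of $\mathbb R^k$ as centres costs $O(n\eta^2)$, so the computed solution also costs $O(n\eta^2)$. By the triangle inequality, averaged over $\mathcal C_\alpha$, some computed centre lies within $O(\eta)$ of the $\alpha$th basis vector. Call it centre $\alpha$. This accounts for all $k$ centres, and all but $o(n)$ nodes are assigned to the centre of their own group.

The squared distance from $\bar\chi_i$ to centre $\alpha'$, minus that to centre $\alpha$, equals $2(\chi_{i\alpha}-\chi_{i\alpha'})+O(\eta)$. Recovery is therefore exact when (7) is positive and bounded away from zero. It fails when (7) is negative and bounded away from zero. ∎

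These two proofs use only the symmetry and sub-Gaussianity of $y$ and the eigengaps. In particular, the condition on $\mu_1$ can always be enforced by adding $\pm2B\mathbf 1/\sqrt n$, with an independent random sign, to each signal. This leaves $\Delta$ and $v$ unchanged, so no sign condition on $c_1$ or $c_2$ is needed.

To evaluate the threshold and prove its optimality, we turn to smooth filters. Write $f_1=f(1)$ and $f_2=f(1-\lambda)$.

**Condition (S).** The response $h$ is fixed and equals a constant plus a Schwartz function, with $\inf h>0$ and $h(0)\ne h(1)$. The entries of $w$ are independent, with $\|w_j\|_p\le B\sqrt p$ for all $p\ge1$. Moreover, $d\ge1$, $|\lambda|\ge n^{-B}$ and $|f_2-f_1|\ge|\lambda|/B$.

Section 4 reduces polynomial and heat filters to this case. We set
$$
\delta=d^{-1/2},\qquad\tau=|\lambda|/\sqrt n,\qquad q=24,
$$
and note that $\tau\le n^{-1/2}\le\delta$.

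Fix $i\in\mathcal C_1$ and $i'\in\mathcal C_2$. Put $x=\mathbf e_i-\mathbf e_{i'}$ and $\tilde\sigma=\sigma-x$, so that $\tilde\sigma$ vanishes at $i,i'$ and sums to zero. For $t\in[0,1]$, let $\mathbb E_t$ now refer to independent edges whose probabilities $p_e(t)$ interpolate linearly between the true partition ($t=0$) and the partition with $i,i'$ exchanged ($t=1$). The only nonzero derivatives are
$$
\dot p_{ij}=-(a-b)\tilde\sigma_j,\qquad\dot p_{i'j}=(a-b)\tilde\sigma_j.
$$
Consequently,
$$
\sum_e\dot p_ez_ez_e^\top=(a-b)(x\tilde\sigma^\top+\tilde\sigma x^\top),\qquad\sum_e|\dot p_e|\le4d. \tag{8}
$$

Let $A^e$ be the graph with the pair $e$ toggled, and let $\varepsilon_e=1-2A_e$. For any function $\varphi$ of the graph, the Margulis–Russo formula, which is the product rule for the edge probabilities, reads
$$
\frac{d}{dt}\mathbb E_t\varphi(A)=\mathbb E_t\sum_e\dot p_e\varepsilon_e\big(\varphi(A^e)-\varphi(A)\big). \tag{9}
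$$

For $p\le2q$, uniformly in $t$ and $j$, we also have
$$
\|\deg j\|_p\lesssim d,\qquad\|(M-I)\mathbf e_j\|_p\lesssim\delta,\qquad\|(M-(1-\lambda)I)u\|_p\lesssim\delta. \tag{10}
$$
To see this, note that by (3) both $\deg j-d$ and each entry of $(L-\mathbb E_tL)\sigma$ have $L^p$ norm $O(\sqrt d)$. The second bound follows from $|(L-dI)\mathbf e_j|^2=(\deg j-d)^2+\deg j$. The third follows from $\mathbb E_0M\sigma=(1-\lambda)\sigma$ and from $\|\mathbb E_tM-\mathbb E_0M\|\lesssim n^{-1/2}$, a consequence of (8).

The third bound also holds with $\tilde\sigma/\sqrt{2n/k}$ in place of $u$. For a Lipschitz function $\varphi$, a real number $s$ and a vector $z$, the spectral theorem gives
$$
|(\varphi(M)-\varphi(s)I)z|\le\operatorname{Lip}(\varphi)\,|(M-sI)z|.
$$
Thus (10) transfers to Lipschitz functions of $M$.

Define the matrices $D_e$ and the tensors $T_s$ by
$$
D_e=f(M+\varepsilon_ez_ez_e^\top/d)-f(M),\qquad T_s=\sum_e\dot p_e\varepsilon_eD_e^{\otimes s}\quad(s\ge1).
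$$
The triangle inequality bounds $|T_s|$ only by $K^s|\lambda|d^{1-s}$. For slowly growing degrees we need to gain a further factor of order $n^{-1/2}$. It comes from cancellation between the two groups.

**Proposition 3.** *Assume (S), and put $\bar T=-\frac kn(f_2-f_1)(x\tilde\sigma^\top+\tilde\sigma x^\top)$. Uniformly in $t$,*
$$
\|T_1-\bar T\|_q\lesssim\delta\tau,\qquad\|T_s\|_q\le K^s\delta^{2s-3}\tau\quad(s\ge2). \tag{11}
$$
*Moreover, under the true partition,*
$$
\Delta=f_2-f_1+O(\delta|\lambda|),\quad\mu=f_1+O(\delta),\quad v=f_1f_2+O(\delta),\quad\mathbb EX_iX_{i'}=O(\delta). \tag{12}
$$

**Proof.** *Resolvent representation.* Write $\iota=|\operatorname{Im}\zeta|$. The Helffer–Sjöstrand formula [16, §2.2] provides a complex measure $\nu$ on $\{0<\iota\le1\}$ such that, for real $r$,
$$
f(r)=f(\infty)+\int\frac{\nu(d\zeta)}{r-\zeta},\qquad\int\iota^{-11}\,|\nu|(d\zeta)<\infty.
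$$
Let $R=R(\zeta)=(M-\zeta)^{-1}$, let $R^e$ be the resolvent for $A^e$, and put $\theta_e(\zeta)=1+\varepsilon_ez_e^\top Rz_e/d$. The Sherman–Morrison formula gives $\theta_e^{-1}=1-\varepsilon_ez_e^\top R^ez_e/d$ and
$$
D_e=-\frac{\varepsilon_e}d\int\frac{(Rz_e)^{\otimes2}}{\theta_e(\zeta)}\,\nu(d\zeta),\qquad|\theta_e^{\pm1}-1|\le\frac2{d\iota}. \tag{13}
$$
In particular $\iota/3\le|\theta_e|\le3/\iota$ and $|D_e|\lesssim1/d$. With $\psi_e=\prod_{l=1}^s\theta_e(\zeta_l)^{-1}$, we get
$$
T_s=\Big(\frac{-1}d\Big)^s\int\Big(\bigotimes_{l=1}^sR(\zeta_l)^{\otimes2}\Big)\sum_e\dot p_e\varepsilon_e^{s+1}\psi_e\,z_e^{\otimes2s}\ \prod_l\nu(d\zeta_l). \tag{14}
$$

We estimate the pairs $e=ij$; the pairs $i'j$ are treated identically. For $j\neq i$, the tensors $z_{ij}^{\otimes2s}-\mathbf e_i^{\otimes2s}$ have disjoint supports and norm at most $2^s$. So for any scalars $\beta_j$,
$$
\Big|\sum_{j\ne i}\beta_jz_{ij}^{\otimes2s}\Big|\le\Big|\sum_{j\ne i}\beta_j\Big|+2^s\sqrt n\,\max_j|\beta_j|. \tag{15}
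$$

*Cancellation.* We claim that
$$
\Big\|\sum_j\tilde\sigma_j\psi_{ij}\Big\|_q\le\Big(1+\frac{\sqrt n}d\Big)\prod_{l=1}^sK\iota_l^{-9}. \tag{16}
$$
Multiply the function $1/\theta$ by a smooth cutoff that equals one on $\{\iota/3\le|\theta|\le3/\iota\}$ and vanishes outside $\{\iota/6\le|\theta|\le6/\iota\}$. The cutoff can be chosen so that the product has derivatives $O(\iota^{-5})$ up to order four. Its support has area $O(\iota^{-2})$, so its Fourier transform on $\mathbb C=\mathbb R^2$ is $O(\iota^{-7}(1+|\omega|)^{-4})$. On the first annulus, therefore,
$$
\frac1\theta=\int_{\mathbb C}\mathrm e^{\mathrm i\operatorname{Re}(\omega\theta)}g_\iota(\omega)\,d\omega,\qquad\int_{\mathbb C}(1+|\omega|)\,|g_\iota(\omega)|\,d\omega\lesssim\iota^{-7}.
$$

Insert this in each factor of $\psi_{ij}$. For fixed $\omega_1,\dots,\omega_s$, put
$$
\Phi=\sum_l\operatorname{Re}\big(\omega_lR(\zeta_l)\big),\qquad\kappa=\sum_l|\omega_l|\,\iota_l^{-2}.
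$$
Then $\Phi$ is real symmetric, $\|\Phi\|\le\kappa$, and $1+\kappa\le\prod_l(1+|\omega_l|)\iota_l^{-2}$. By Minkowski's inequality, (16) follows once we show
$$
\Big\|\sum_j\tilde\sigma_j\exp\big(\mathrm i\,\varepsilon_{ij}(\Phi_{ii}+\Phi_{jj}-2\Phi_{ij})/d\big)\Big\|_q\lesssim(1+\kappa)\Big(1+\frac{\sqrt n}d\Big). \tag{17}
$$

Replacing $\varepsilon_{ij}$ by $1$ changes the sum by at most $4\kappa\deg(i)/d$. Deleting $\Phi_{ij}$ changes it by at most $2\kappa\sqrt n/d$. The term $\Phi_{ii}$ then contributes a common factor of modulus one. Replacing $\tilde\sigma$ by $\sigma$ costs at most $2$. We are left with
$$
Y=\sum_j\sigma_j\,\mathrm e^{\mathrm i\Phi_{jj}/d}.
$$

Exchanging the groups $\mathcal C_1$ and $\mathcal C_2$ shows that $\mathbb E_0Y=0$. For any pair $e$,
$$
\sum_j|(R^e-R)_{jj}|\le|R^ez_e|\,|Rz_e|/d\le2/(d\iota^2),
$$
so toggling $e$ changes $Y$ by at most $2\kappa/d^2$. By (8) and (9), $|\mathbb E_tY|\le8\kappa/d$.

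Now expose the edges one at a time. The martingale differences of $Y$ are bounded by $2\kappa/d^2$, and their conditional variances are at most $p_e(t)(2\kappa/d^2)^2$. Since $\sum_ep_e(t)\le nd$, inequality (3) gives $\|Y-\mathbb E_tY\|_q\lesssim\kappa\sqrt{nd}/d^2$. This proves (17), and hence (16).

*The case $s\ge2$.* Apply (15) with $\beta_j=\tilde\sigma_j\varepsilon_{ij}^{s+1}\psi_{ij}$. We have $|\beta_j|\le\prod_l(3/\iota_l)$, and the signs $\varepsilon_{ij}$ affect only $\deg i$ terms. By (10), (14) and (16),
$$
\|T_s\|_q\le K^sd^{-s}|a-b|(\sqrt n+d)=kK^s\tau d^{1-s}(1+d/\sqrt n).
$$
Since $d/\sqrt n\le\sqrt d$, the second bound in (11) follows.

*The case $s=1$.* Apply (15) with $\beta_j=\tilde\sigma_j(\psi_{ij}-1)$, and use (13), (16) and $\sum_j\tilde\sigma_j=0$. Replacing $\psi_e$ by $1$ in (14) causes an $L^q$ error of order
$$
d^{-1}|a-b|(1+\sqrt n/d)\lesssim\delta\tau.
$$
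By (8), what remains is
$$
-\frac{k\lambda}n\int R\,(x\tilde\sigma^\top+\tilde\sigma x^\top)\,R\ \nu(d\zeta).
$$
By (10), replacing $Rx$ by $x/(1-\zeta)$ and $R\tilde\sigma$ by $\tilde\sigma/(1-\lambda-\zeta)$ costs a further $O(\delta\tau)$. The result is $\bar T$, because
$$
\int\frac{\lambda\,\nu(d\zeta)}{(1-\zeta)(1-\lambda-\zeta)}=f_2-f_1.
$$

*Proof of (12).* Exchanging $i$ and $i'$ changes $C_y$ by $-\frac kn\Delta(x\tilde\sigma^\top+\tilde\sigma x^\top)$. By (9), this change equals $\int_0^1\mathbb E_tT_1\,dt$. Since $|x\tilde\sigma^\top+\tilde\sigma x^\top|$ has order $\sqrt n$, the first bound in (11) gives the estimate for $\Delta$.

By (10) and $|P\mathbf e_j|\lesssim\delta$, we have in $L^4$
$$
(P^\perp y)_j=h(1)w_j+O(\delta),\qquad u^\top y=h(1-\lambda)\,\tilde\sigma^\top w/|\tilde\sigma|+O(\delta).
$$
The variables $w_i$, $w_{i'}$ and $\tilde\sigma^\top w/|\tilde\sigma|$ are independent, centred and of variance one. Together with $\mathbb E(P^\perp y)_j^2=(1-k/n)\mu$, this gives the other three estimates. ∎

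Now take Gaussian input, and let $\pi_t$ be the density of $y$ under the interpolated model. It is a finite mixture of nondegenerate Gaussian densities, and hence positive. We show that the likelihood ratio $\pi_1/\pi_0$ is governed by the same variables $X_i$ as the spectral algorithm. Working with its $q$th root avoids any need to bound high moments of the ratio itself.

**Proposition 4.** *Assume (S), let $w\sim\mathcal N(0,I)$, and let $d$ exceed a sufficiently large constant. Put*
$$
W=q\big((\pi_1/\pi_0)^{1/q}-1\big),\qquad\xi=-\beta(X_i-X_{i'}),\qquad\beta=\sqrt{\frac{2k}n}\,\frac{f_2-f_1}{f_1f_2}.
$$
*Under $\pi_0$, we have $\|W\|_{24}\lesssim\tau$ and $\|W-\xi\|_{12}\lesssim\delta\tau$.*

**Proof.** Let $\phi_A$ be the density of $\mathcal N(0,\Sigma)$, where $\Sigma=f(M)$. Applying (9) to $\phi_A(y)$ gives
$$
\frac{\dot\pi_t(y)}{\pi_t(y)}=\mathbb E_t[\Xi\mid y],\qquad\Xi=\sum_e\dot p_e\varepsilon_e\Big(\frac{\phi_{A^e}(y)}{\phi_A(y)}-1\Big). \tag{18}
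$$
We expand $\Xi$, conditionally on the graph, in Hermite polynomials of $w=\Sigma^{-1/2}y$.

For a tensor $T$ of order $2s$, let $J_s(T)=\langle T,{:}w^{\otimes2s}{:}\rangle/(2^ss!)$, where the colons denote the Wick product. Then
$$
\|J_s(T)\|_2\le\frac{\sqrt{(2s)!}}{2^ss!}\,|T|\le|T|.
$$
Gaussian hypercontractivity [17, Thm. 5.10] bounds the $L^q$ norm of a chaos of degree $2s$ by $(q-1)^s$ times its $L^2$ norm. Hence $\|J_s(T)\|_q\le q^s|T|$.

If $D$ is symmetric with $|D|<1/q$, the density of $\mathcal N(0,I+D)$ relative to $\mathcal N(0,I)$ equals $\sum_{s\ge0}J_s(D^{\otimes s})$. Indeed, the series converges in $L^q$, and both functions have expectation $\exp(z^\top Dz/2)$ against $\exp(z^\top w-|z|^2/2)$ for every $z$. Since $|D_e|\lesssim1/d$, we may take $D=\Sigma^{-1/2}D_e\Sigma^{-1/2}$. This yields
$$
\Xi=\sum_{s\ge1}J_s\big((\Sigma^{-1/2})^{\otimes2s}T_s\big).
$$

By (11) and $\inf f>0$, the terms with $s\ge2$ have total $L^q$ norm at most $\sum_{s\ge2}K^s\delta^{2s-3}\tau\lesssim\delta\tau$, provided $d$ is large. Replacing $T_1$ by $\bar T$ also costs $O(\delta\tau)$. The remaining term is
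$$
-\frac kn(f_2-f_1)\Big[(x^\top\Sigma^{-1}y)(\tilde\sigma^\top\Sigma^{-1}y)-x^\top\Sigma^{-1}\tilde\sigma\Big].
$$
Apply (10) to the Lipschitz function $1/f$, and use $x^\top\tilde\sigma=0$ and $|Px|\lesssim\delta$. In $L^{2q}$ we obtain
$$
x^\top\Sigma^{-1}y=\frac{x^\top P^\perp y}{f_1}+O(\delta),\qquad
\frac{\tilde\sigma^\top\Sigma^{-1}y}{\sqrt{2n/k}}=\frac{u^\top y}{f_2}+O(\delta),\qquad
x^\top\Sigma^{-1}\tilde\sigma=O(\delta\sqrt n).
$$
Since $|f_2-f_1|\lesssim|\lambda|$, it follows that $\|\Xi-\xi\|_q\lesssim\delta\tau$.

The variable $\xi$ is a function of $y$ alone. So (18) and Jensen's inequality give, for every $t$,
$$
\|\dot\pi_t/\pi_t-\xi\|_{L^q(\pi_t)}\lesssim\delta\tau,\qquad\|\xi\|_{L^q(\pi_t)}\lesssim\tau. \tag{19}
$$

Put $\rho_t=(\pi_t/\pi_0)^{1/q}$. Then $q\dot\rho_t=(\dot\pi_t/\pi_t)\rho_t$, and $\|\varphi\rho_t\|_{L^q(\pi_0)}=\|\varphi\|_{L^q(\pi_t)}$ for every $\varphi$. Integrating (19) gives $\|\rho_t-1\|_{L^q(\pi_0)}\lesssim\tau$, which proves the first claim. Finally,
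$$
W-\xi=\int_0^1\big[(\dot\pi_t/\pi_t-\xi)\rho_t+\xi(\rho_t-1)\big]\,dt.
$$
By (19) and Hölder's inequality, its $L^{q/2}(\pi_0)$ norm is $O(\delta\tau+\tau^2)=O(\delta\tau)$. ∎

We can now solve Problem 1.

**Theorem 1.** *Assume (S), and define $m^*$ by (1). There is a constant $K_0=K_0(k,B,h)$ such that the following holds for every fixed $\epsilon\in(0,1/2)$, whenever $d\ge K_0/\epsilon^2$.*

*(i) If $m\ge(1+\epsilon)m^*$, then Algorithm 1 recovers the partition exactly w.h.p.*

*(ii) If $m\le(1-\epsilon)m^*$, the input is Gaussian, and the balanced partition is drawn uniformly at random, then every estimator recovers it with probability tending to zero. This holds even if $a$, $b$ and $h$ are known.*

*In particular, $m^*$ is a sharp threshold whenever $d\to\infty$.*

**Proof.** (i) For large $K_0$, condition (S) and the estimates (12) imply (A) with a larger constant in place of $B$. They also give
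$$
\frac{4vn\log n}{k\Delta^2}=(1+O(\delta))\,m^*.
$$
Since $\delta\le\epsilon/\sqrt{K_0}$, Proposition 2 applies.

(ii) An estimator may discard samples, so take $m=\lfloor(1-\epsilon)m^*\rfloor$. Then $m\tau^2\lesssim\log n$. Maximum likelihood is optimal under the uniform prior. It thus suffices to show that w.h.p. some exchange of $i\in\mathcal C_1$ and $i'\in\mathcal C_2$ strictly increases the likelihood.

Fix such a pair. When $|W|\le1$,
$$
\log(\pi_1/\pi_0)=q\log(1+W/q)\ \ge\ W':=W-\frac{W^2}{2q}-|W|^3.
$$
By Proposition 4, the probability that $|W|>1$ for some pair and some sample is $O(n^2m\tau^{24})=o(1)$.

Expanding the identity $\mathbb E(1+W/q)^q=1$ gives $\mathbb EW=-\frac{q-1}{2q}\mathbb EW^2+O(\tau^3)$. By Proposition 4 and (12),
$$
\mathbb EW'=-\tfrac12\mathbb EW^2+O(\tau^3)=-\beta^2f_1f_2+O(\delta\tau^2). \tag{20}
$$

The remainder $r=W'-\mathbb EW'-\xi$ is centred, and Proposition 4 gives $\|r\|_8\lesssim\delta\tau$. The Fuk–Nagaev inequality [18, Cor. 1.8] states that, for $z>0$,
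$$
\mathbb P\Big(\Big|\sum_{\ell=1}^m r^{(\ell)}\Big|\ge z\Big)\le2\exp\Big(-\frac{z^2}{Km\|r\|_2^2}\Big)+\frac{Km\|r\|_8^8}{z^8}.
$$
If $z$ is a large constant multiple of $\delta\log n$, the right side is $O(n^{-3})$. So w.h.p., simultaneously for all pairs, the log-likelihood ratio of the exchange is at least
$$
-\beta S_i+\beta S_{i'}-m\beta^2f_1f_2-K\delta\log n.
$$

Choose $i$ and $i'$ to maximize the first two terms. Use (6), (12) and the identity $m^*\beta^2f_1f_2=8\log n$. The last expression is then at least
$$
\Big(8\sqrt{1-\epsilon}-8(1-\epsilon)-K\delta-o_{\mathbb P}(1)\Big)\log n.
$$
For $\epsilon<1/2$ we have $8\sqrt{1-\epsilon}-8(1-\epsilon)\ge2\epsilon$. If $K_0$ is large, then $K\delta\le\epsilon$, and the expression is positive w.h.p. ∎

The lower bound also applies within the class of bounded white inputs considered in [5]. Condition the Gaussian input on $|w|^2\le2n$. This changes the law of the whole sample by at most $m\,\mathrm e^{-n/K}=o(1)$ in total variation. Multiplying by a known scalar then makes the input white again.

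## 4. Examples

**Polynomial and other smooth filters.** Fix $\Lambda>\sup_n\max(1,1-\lambda)$. Suppose that $h$ is smooth, and that neither $h$ nor $h'$ vanishes on $[0,\Lambda]$. After a change of sign, $h$ agrees on this interval with a response $\tilde h$ as in (S). The conditions $h(0)\ne h(1)$ and $|f_2-f_1|\gtrsim|\lambda|$ hold automatically.

The Laplacian is a sum of independent positive semidefinite matrices of norm at most $2$, and $\|\mathbb EL\|=d\max(1,1-\lambda)$. The matrix Chernoff bound [19, Thm. 1.1] therefore gives $\mathbb P(\|M\|>\Lambda)\le n\,\mathrm e^{-cd}$, where $c>0$ depends on the margin in the choice of $\Lambda$.

Let $d$ be at least a large constant multiple of $\log n$, and let $m\le n^{2B+2}$, a range that contains $2m^*$. Then w.h.p. the filters $h$ and $\tilde h$ produce identical observations. Theorem 1 thus holds for $h$, under the same conditions on $w$ and $\lambda$.

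**Consensus.** The filter $(I-L/(2d))^T$ is the one used, with $T=5$, in the experiments of [5]. For $\lambda$ bounded away from $-1$ and degrees as above,
$$
m^*=\frac{4\,n\log n}{k\big((1+\lambda)^T-(1+\lambda)^{-T}\big)^2}.
$$
As $\lambda\to0$, this is asymptotic to $n\log n/(kT^2\lambda^2)$. It quantifies the observation in [5] that redrawing the graph makes very weak communities recoverable.

**Heat diffusion.** For the filter $\exp(-TL/d)$ with fixed $T>0$,
$$
m^*=\frac{n\log n}{k\sinh^2(T\lambda)}.
$$
This threshold is even in $\lambda$. For $a<b$, however, (12) gives $c_1<c_2$, so the disassortative case lies outside the hypotheses of [5, 6].

## 5. Discussion

For smooth nonvanishing filters and diverging degree, (1) is the exact sample complexity in the worst case over inputs with independent sub-Gaussian entries, and Gaussian input is least favourable. The spectral algorithm attains it without knowing the filter or the link probabilities. With Gaussian input, the statistics beyond second order that the random graph creates do not improve the leading constant.

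Three cases remain open. At a fixed large degree, Theorem 1 locates the optimal constant only within a factor $1+O(d^{-1/2})$, and at small degrees we determine only the threshold of Algorithm 1. For a particular known non-Gaussian input, a nonlinear method might need fewer samples. Finally, our lower bound does not cover filters with zeros on the spectrum.
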